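# PESTO: Assortment Optimization from Arbitrarily Confounded Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimism lets a firm learn an optimal assortment from offline data that cover only the optimum, provided the logged assortments were chosen independently of the customers who saw them. We ask what can be learned when the previous seller could see anything about each customer and kept no record of it. We assume no coverage and no bound on the confounding, only that the logged revenue is at least a fraction $\beta$ of the optimal revenue. For unconstrained assortments under the multinomial logit model, we determine the best attainable fraction of the optimal revenue exactly, for every $\beta\in(0,1]$. At $\beta=1$ it is $1/(1+\lambda)=0.7264\ldots$, where $e\lambda^2=\sinh\lambda$. It is attained by *PESsimistic Thresholding with Odds* (PESTO), which uses only the histogram of logged revenues. We also characterize the independent-utility models that admit a positive fraction. The best fraction at $\beta=1$ is exactly $1/2$ for logit with independent demand shocks, and zero for probit.

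## 1 Introduction

A seller who must choose an assortment usually starts from records of what was offered and what was bought. Dong et al. (2023) showed that these records need not be rich. Their algorithm, PASTA, has vanishing regret as soon as the optimal assortment is logged with positive probability. Their analysis begins with two conditions from causal inference, positivity and unconfoundedness. They weaken the first, from all assortments to the optimal one, and keep the second in full.

Yet a good seller violates the second condition. A salesperson sizes up a customer before deciding what to show, and a recommender uses signals that never reach the sales table. An expensive item may sell well only because it was shown to the few people who wanted it. Pessimism about sampling error gives no protection here, since the bias remains as the sample grows.

**Research Question:** *If logged assortments may depend arbitrarily on customers' unrecorded preferences, what fraction of the optimal revenue can be secured? In particular, can unconfoundedness, like positivity, be required only at the optimum?*

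**Major Contributions.** We give three answers.

First, under the multinomial logit (MNL) model, suppose the log earns at least $\beta$ times the optimal revenue. Then the best guaranteed fraction is exactly $1/L_\beta$, where

$$
L_\beta=\min_{\lambda>0}\ \max\left\{1+(2-\beta)\lambda,\ \log\frac{e^{2\lambda}-1}{2\beta\lambda^2}\right\}. \tag{1}
$$

Our algorithm attains this fraction up to an additive sampling error of order $1/(\beta\sqrt n)$, whatever the number of items.

Second, suppose only that the optimal assortment is shown to a random fraction $1/C$ of customers. For large $C$, vanishing regret is impossible, and the best fraction is $(1+o(1))/\log C$. Guessing among the frequently logged assortments guarantees only $1/C$.

Third, we find a necessary and sufficient condition for a class of independent-utility models to admit any positive guarantee. Logit satisfies it and probit does not.

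**Paper Organization.** Sections 2 and 3 cover related work and the model. Section 4 introduces the method and Section 5 states the MNL results. Section 6 treats other choice models, and Section 7 gives the finite-sample algorithm. Longer proofs are in the appendices.

## 2 Related Work

**Offline Assortment Optimization.** PASTA has been extended to general choice models (Dong et al., 2025). Under MNL, it suffices to cover each optimal item separately (Han et al., 2025; Zhang et al., 2026). These results assume that the choice given the logged assortment follows the population model, which is the assumption we drop. Sturt (2026) uses the belief that past decisions were nearly optimal to shrink the uncertainty set of a robust problem. Our Assumption 3.2 expresses a similar belief, but our seller can also bias the data by targeting individuals.

**Confounding.** Worst-case bounds under arbitrary selection go back to Manski (1990). Kallus and Zhou (2018) learn policies when hidden confounding has bounded strength. Tomlinson et al. (2021) study confounded choice sets and correct for them using covariates or additional structure. We know of no earlier minimax result for assortment optimization under unrestricted confounding.

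**Prophet Inequalities.** This literature is technically the closest. Gallego and Berbeglia (2022) prove that under MNL a clairvoyant seller earns at most twice the optimal assortment revenue, and that no constant works for general random utility models. Their result yields the fraction $1/2$ in our problem at $\beta=1$.

For online selection with unknown arrival order, Ezra et al. (2023) find the deterministic ratio $0.618$. Chen et al. (2024) recover it by guessing the optimal value and treating underestimates and overestimates separately. Randomizing the guess gives them $0.656$. We borrow this two-case analysis, and both numbers transfer to our problem. Their adaptive algorithm with ratio $0.732$ does not. Our hard instances, like theirs, combine sure rewards with a rare large one. The new ingredients for MNL are the odds transform (4), a guess that depends on the whole revenue distribution, and a matching impossibility result.

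## 3 Preliminary

There are $N$ items with known revenues $r_i\in(0,1]$. The no-purchase option $0$ has $r_0=0$. Every subset of $[N]$, including the empty set, is a feasible assortment.

A customer has random utilities $U=(U_0,\dots,U_N)$, which are distinct almost surely. Item $i$ is *acceptable* if $U_i>U_0$. The potential choice, potential revenue and value of an assortment $s$ are

$$
A(s)=\arg\max_{i\in s\cup\{0\}}U_i,\qquad R(s)=r_{A(s)},\qquad \mathcal V(s)=\mathbb E[R(s)].
$$

Let $s^*$ maximize $\mathcal V$, and assume $V^*=\mathcal V(s^*)>0$. The data are $n$ independent copies of $(S,A,R)$. **The joint law of the logged assortment $S$ and the utilities $U$ is unrestricted.** The learner must choose an assortment without seeing the new customer's utilities.

**Assumption 3.1 [Consistency].** $A=A(S)$ and $R=R(S)$.

**Assumption 3.2 [Efficiency].** The logged revenue $M=\mathbb E[R]$ satisfies $M\ge\beta V^*$ for a known $\beta\in(0,1]$.

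Assumption 3.1 is in force throughout. Assumption 3.2 covers two cases of interest.

- *An informed seller.* If she maximizes expected revenue given any private signal, then $\beta=1$, because she could always have shown $s^*$.
- *Positivity and unconfoundedness at the optimum only.* If the event $\{S=s^*\}$ is independent of $U$ and has probability at least $1/C$, then $\beta=1/C$ is valid.

A *learner* maps $r$ and the law of $(S,A)$ to a random assortment $\hat s$. Any procedure that uses $n$ samples is a special case. For a class of choice models, define

$$
\rho(\beta)=\sup_{\text{learners}}\ \inf\ \frac{\mathbb E[\mathcal V(\hat s)]}{V^*}.
$$

The infimum runs over all $N$, all $r$, all models in the class, and all logs satisfying Assumption 3.2.

Under MNL, $U_i=\log v_i+\xi_i$, where $v_0=1$ and the $\xi_i$ are independent standard Gumbel variables. The weights $v_i>0$ are arbitrary, so our guarantees include the case $v_i=\exp(x_i^\top\theta^*)$. For every assortment $s$ and number $t$,

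$$
\mathcal V(s)=t+\frac{\sum_{i\in s}(r_i-t)v_i-t}{1+\sum_{i\in s}v_i}. \tag{2}
$$

Write

$$
s(t)=\{i:r_i>t\},\qquad w(t)=\sum_{i\in s(t)}v_i,\qquad W(t)=\int_t^\infty w(x)\,dx=\sum_i(r_i-t)_+v_i .
$$

By (2), $V^*$ is the unique root of $W(t)=t$, and $s(V^*)$ is optimal. This is the classical optimality of revenue-ordered assortments (Talluri and van Ryzin, 2004).

## 4 Pessimistic Thresholding with Odds

Likelihood-based pessimism can fail badly in this setting. Take $r=(1,1/4)$ and $v=(\varepsilon,1)$ with $\varepsilon$ small. The seller shows $\{1\}$ to everyone who accepts item 1, and to an equal mass of customers who accept nothing. She shows $\{2\}$ to the rest. Every customer yields the largest possible revenue, so $\beta=1$.

This log is exactly that of an unconfounded MNL model with $v_1=1$. Both weights are identified in that model, and $\{1\}$ is its unique optimum. As its confidence region shrinks, PASTA therefore selects $\{1\}$. It earns less than $\varepsilon$, while $V^*\ge1/8$.

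One inference survives all confounding: a purchased item was acceptable. Hence

$$
\mathbb P(R>t)\le\mathbb P\big(A(s(t))\ne0\big)=\frac{w(t)}{1+w(t)}. \tag{3}
$$

Call a nonincreasing, right-continuous step function $F$ on $[0,\infty)$ *admissible* if $0\le F(t)\le\mathbb P(R>t)$ for all $t$. By (3), the odds $F/(1-F)$ are a lower bound on $w$. Define

$$
Z(t)=t-\int_t^\infty\frac{F(x)}{1-F(x)}\,dx,\qquad \bar V=\frac1\beta\int_0^\infty F(x)\,dx . \tag{4}
$$

The function $Z$ is continuous and piecewise linear, with $Z'=1/(1-F)\ge1$ and $Z(0)\le0$. Since $Z(t)\ge t-W(t)$, its root is at most $V^*$. When $F(t)=\mathbb P(R>t)$, Assumption 3.2 gives $V^*\le\bar V$. We draw a threshold between these two bounds so that $\log Z$ is uniform.

**PESTO.** If $Z(\bar V)\le0$, set $T=\bar V$. Otherwise draw $Y$ uniformly from $[0,L_\beta]$ and solve

$$
Z(T)=e^{-Y}Z(\bar V). \tag{5}
$$

Offer $\hat s=s(T)$.

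## 5 Theoretical Results

Throughout this section the model is MNL and $F$ is admissible. We first bound the cost of a threshold that is too high.

**Lemma 5.1.** *For every $t\ge0$,*
$$
\mathcal V(s(t))\ge t-\mathbf 1\{t>V^*\}\,Z(t)\,(1-F(t)).
$$

*Proof.* By (2), $\mathcal V(s(t))=t-(t-W(t))/(1+w(t))$. If $t\le V^*$, then $t-W(t)\le0$. Otherwise $0<t-W(t)\le Z(t)$, and (3) gives $1/(1+w(t))\le1-F(t)$. ∎

Rule (5) makes the density of $T$ inversely proportional to this cost. The main step is to show that the resulting threshold is high enough on average, for every $F$.

**Lemma 5.2.** *If $Z(\bar V)>0$, then $\mathbb E[T]\ge\bar V/L_\beta$.*

The two lemmas give a guarantee that holds even without Assumption 3.2.

**Theorem 5.3.** *For every log, PESTO satisfies $\mathbb E[\mathcal V(\hat s)]\ge\min\{V^*,\bar V\}/L_\beta$.*

*Proof.* If $Z(\bar V)\le0$, then $\bar V\le V^*$, and Lemma 5.1 gives $\mathcal V(\hat s)\ge\bar V$. Otherwise $T$ has density $1/\big(L_\beta Z(t)(1-F(t))\big)$ on an interval with right endpoint $\bar V$. By the two lemmas,
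$$
\mathbb E[\mathcal V(\hat s)]\ge\mathbb E[T]-\frac{(\bar V-V^*)_+}{L_\beta}\ge\frac{\min\{V^*,\bar V\}}{L_\beta}.\qquad∎
$$

PESTO ignores which assortments were offered. Our main result shows that, in the worst case, no use of that information can improve on it.

**Theorem 5.4.** *For every $\beta\in(0,1]$, we have $\rho(\beta)=1/L_\beta$. The value is unchanged if every assortment must have positive probability in the log.*

At $\beta=1$, the two terms in (1) meet at the root $\lambda=0.3766\ldots$ of $e\lambda^2=\sinh\lambda$. Thus $\rho(1)=0.7264\ldots$. For $\beta\le0.29$, the second term alone determines the minimum, and $L_\beta=\log(1/\beta)+1.1276\ldots$.

We next answer the second part of the research question.

**Theorem 5.5.** *Consider logs in which $\{S=s^*\}$ is independent of $U$ and has probability at least $1/C$. For $C\ge4$, PESTO with $\beta=1/C$ and $F(t)=\mathbb P(R>t)$ earns at least $V^*/(\log C+1.13)$ in expectation. As $C\to\infty$, no learner guarantees a fraction above $(1+o(1))/\log C$.*

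Three comparisons put these results in context.

**Proposition 5.6.** *Under Assumption 3.2:*

1. *Deterministic learners have best ratio $(\sqrt{1+4\beta}-1)/2$.*
2. *If $S$ is independent of $U$, the best ratio is $1/(1+\log(1/\beta))$.*
3. *If assortments may contain at most one item, the best ratio is at most $3/N$, even for $\beta=1$.*

The proof of part 1 follows the argument of Chen et al. (2024). The constant in part 2 is familiar from pricing with a known range of valuations (Eren and Maglaras, 2010). Substituting $\lambda=0.3766\ldots$ into (1) gives $L_\beta\le1.377+\log(1/\beta)$. So arbitrary confounding adds less than $0.38$ to the approximation factor in part 2. Part 3 shows that our guarantees cannot extend to general capacity constraints.

## 6 Application: Independent-Utility Models

We now determine which other models can be learned from confounded logs. Fix an atomless law for $U_0$ and a family $\mathcal G$ of atomless laws. Consider all models with independent utilities in which every item's utility has a law in $\mathcal G$. For $G\in\mathcal G$, let $X\sim G$ be independent of $U_0$, and put $\omega_G=\mathbb P(X>U_0)$.

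**Assumption 6.1 [Utility Floor].** There are $c\in\mathbb R$ and $\gamma>0$ such that $\mathbb P(U_0\le c)\ge\gamma$ and
$$
\mathbb P(X>\max\{c,U_0\})\ge\gamma\,\omega_G\quad\text{for all }G\in\mathcal G .
$$

The assumption fails when unpopular items are bought almost only by customers with very poor outside options. Such customers readily switch to any other item on display.

**Theorem 6.1.** *If Assumption 6.1 holds, then $\mathcal V(s(M/2))\ge\gamma M/2$ for every log, so $\rho(\beta)\ge\gamma\beta/2$. If it fails, then $\rho(\beta)=0$ for every $\beta$. The latter remains true if $M/V^*$ is required to exceed any fixed constant.*

For additive noise, the condition compares two tails.

**Corollary 6.2.** *Let $U_i=u_i+\xi_i$, where $u_0=0$, the other $u_i$ are arbitrary, and $\xi_0,\xi_1,\dots$ are i.i.d. and atomless with median zero. Then $\rho(\beta)>0$ if and only if there is $\Gamma<\infty$ with*
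$$
\mathbb P(\xi_1-\xi_0>x)\le\Gamma\,\mathbb P(\xi_1>x)\quad\text{for all }x .
$$

The inequality holds for Gumbel and Student noise. It fails for Gaussian noise, that is, for probit. It also fails for Laplace noise, where the two tails are $(2+x)e^{-x}/4$ and $e^{-x}/2$ for $x\ge0$.

A common account of confounding is that the seller observes item-level demand shocks. We can solve this case exactly as well.

**Theorem 6.3.** *Let $U_0=\xi_0$ and $U_i=\log v_i+\xi_i$, with standard Gumbel noise. Let the $v_i$ be positive random variables with arbitrary laws, independent of each other and of the noise. For this class, $\rho(1)=1/2$, and $s(M/2)$ attains it.*

## 7 *PESTO* Algorithm

With finite data, we take $F$ to be a lower confidence band.

> **Algorithm 1: PESTO**
>
> **Input:** logged revenues $R_1,\dots,R_n$; item revenues $r$; $\beta\in(0,1]$; $\delta\in(0,1)$.
>
> 1. Set $\alpha_n=\sqrt{\log(2/\delta)/(2n)}$.
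> 2. Set $F(t)=\big(\frac1n\sum_{k}\mathbf 1\{R_k>t\}-\alpha_n\big)_+$.
> 3. Compute $Z$ and $\bar V$ from (4).
> 4. If $Z(\bar V)\le0$, set $T=\bar V$. Otherwise draw $T$ by (5).
>
> **Output:** $\hat s=\{i:r_i>T\}$.

The breakpoints of $Z$ are item revenues. Given $L_\beta$, the algorithm therefore needs only a sort and a linear scan.

**Theorem 7.1.** *Under MNL and Assumption 3.2, with probability at least $1-\delta$ over the data $\mathcal D$,*
$$
\mathbb E[\mathcal V(\hat s)\mid\mathcal D]\ge\frac1{L_\beta}\left(V^*-\frac1\beta\sqrt{\frac{2\log(2/\delta)}{n}}\right).
$$

*Proof.* The empirical distribution function is uniformly within $\alpha_n$ of the true one with probability at least $1-2e^{-2n\alpha_n^2}=1-\delta$ (Massart, 1990). On this event $F$ is admissible. Since $R\le1$, we also have $\int F\ge M-2\alpha_n$, so $\bar V\ge V^*-2\alpha_n/\beta$. Apply Theorem 5.3. ∎

## 8 Conclusion

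Under MNL, the log of an informed seller secures $72.6\%$ of the optimal assortment revenue, whatever she knew about her customers, and this cannot be improved. Under probit, such a log secures no fixed fraction. Our impossibility results use unrestricted item weights and sellers who are efficient but need not be optimal given their signals. We leave open the best ratio with low-dimensional features or with an exactly optimizing seller.

## A Proof of Theoretical Results

Write $L=L_\beta$, and let $\lambda$ attain the minimum in (1). For $z\in(0,1]$, define
$$
h(z)=(L+\log z)_+,\qquad p_*(z)=\min\{1,h(z)/(2\lambda)\},
$$
and set
$$
Q=\int_0^1p_*^2,\qquad \zeta=\frac{2-\beta}{1+Q},\qquad D=L-1-(2-\beta)\lambda .
$$
Lemma B.1 collects the identities these quantities satisfy.

Each impossibility proof constructs finitely many instances, called *worlds*, with the same item revenues and the same law of $(S,A)$. It then applies Lemma B.2. Ratios do not change when revenues are rescaled, so the constructions may use revenues above 1.

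### A.1 Proof of Lemma 5.2

Rescale so that $\bar V=1$. Then $\int F=\beta$ and $\bar Z:=Z(1)\in(0,1]$. For $z\in[0,1]$, put
$$
t(z)=Z^{-1}(\bar Zz),\qquad p(z)=1-F(t(z)).
$$
Then $t'=\bar Zp$ almost everywhere, so $T=1-\bar Z\int_{e^{-Y}}^1p$. Fubini's theorem gives
$$
L\,\mathbb E[T]=L-\bar Z\int_0^1ph. \tag{6}
$$

The value of $\int F$ constrains $p$. Since $t(0)\ge0$ and $\int_1^\infty F\le\int_1^\infty F/(1-F)=1-\bar Z$,
$$
\bar Z\int_0^1p^2=\int_{t(0)}^1(1-F)\le1-\beta+\int_1^\infty F\le2-\beta-\bar Z .
$$

For each $z$, the number $p_*(z)$ maximizes $xh(z)-\lambda x^2$ over $x\in[0,1]$. By Lemma B.1, $\int(ph-\lambda p^2)\le\lambda+D$ and $D\ge0$. Hence
$$
\bar Z\int_0^1ph\le\bar ZD+\lambda\bar Z\Big(1+\int_0^1p^2\Big)\le D+\lambda(2-\beta)=L-1 .
$$
Substituting into (6) gives $L\,\mathbb E[T]\ge1$. ∎

### A.2 Proof of Theorem 5.4

Theorem 5.3 with $F(t)=\mathbb P(R>t)$ gives $\rho(\beta)\ge1/L$. For the converse, we build a log from $p_*$.

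**Step 1: a continuous profile.** Let $z_0=e^{-L}$ and $t(z)=1-\zeta\int_z^1p_*$. This map increases from $[z_0,1]$ onto $[b,1]$, where $b=t(z_0)\in(0,1)$ because $\zeta\le1$. For $t=t(z)\in(b,1]$, define
$$
w_*(t)=\frac1{p_*(z)}-1,\qquad W_*(t)=1-\zeta+\int_t^1w_*,\qquad g(t)=t-\frac{t-W_*(t)}{1+w_*(t)} .
$$
The function $w_*$ is continuous and nonincreasing. Also $w_*(1)=0$, since $L\ge2\lambda$. Substituting $dt=\zeta p_*\,dz$ gives
$$
t-W_*(t)=\zeta z>0,\qquad g(t)=t-\zeta zp_*(z),
$$
and
$$
b+\int_b^1\frac{w_*}{1+w_*}+(1-\zeta)=2-\zeta(1+Q)=\beta. \tag{7}
$$
Since $p_*$ is nondecreasing, $t-b=\zeta\int_{z_0}^zp_*\le\zeta zp_*(z)$. Thus $g(t)\le b$.

**Step 2: a prior that equalizes thresholds.** Put $g(b)=b$ and $\tau(b)=1$. For $t=t(z)>b$, put
$$
\tau(t)=1-\frac{t-b}{t-g(t)}=1-\frac{\int_{z_0}^zp_*}{z\,p_*(z)} .
$$
When $y=h(z)\le2\lambda$, this equals $(1-e^{-y})/y$. For larger $z$, it equals a positive constant divided by $z$. So $\tau$ is continuous, positive and decreasing. By construction,
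$$
\tau(t)\,t+(1-\tau(t))\,g(t)=b. \tag{8}
$$
Fubini's theorem, Lemma B.1 and the identity $\zeta\int p_*=1-b$ give
$$
\int_b^1\tau=\zeta\int_{z_0}^1p_*(z)(1+\log z)\,dz=\zeta\int_{z_0}^1p_*(h+1-L)=(L-1)b. \tag{9}
$$

**Step 3: finite worlds.** Fix $u\in(b,1)$ and a large integer $K$. Let $t_k=b+(k-1)(1-b)/K$ for $1\le k\le K+1$. Item $k\in[K]$ has revenue $t_k$. One more item, $\star$, has revenue $1/\varepsilon$. Define base weights
$$
\underline v_1=1/\varepsilon,\qquad \underline v_k=w_*(t_k)-w_*(t_{k+1})+\varepsilon\quad(2\le k\le K),\qquad \underline v_\star=(1-\zeta)\varepsilon+\varepsilon^2 .
$$
Let $J$ be the last index with $t_J\le u$. In world $j\in[J]$, each item $k\le j$ has weight $\varepsilon^{-(K+1-k)}$. All other items keep their base weights.

For small $\varepsilon$, every world's weights dominate the base weights. Lemma B.3 then supplies a common log with full support. As $\varepsilon\to0$, its revenue $M$ tends to
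$$
M_K=b+\sum_{k=2}^K(t_k-t_{k-1})\frac{w_*(t_k)}{1+w_*(t_k)}+1-\zeta .
$$
By (7), $M_K\to\beta$ as $K\to\infty$. Take $K$ large enough that $M_K>\beta u$.

**Step 4: values of all assortments.** Let $k$ be the cheapest item of an assortment $s$, with $k=K+1$ if $s\subseteq\{\star\}$. Consider world $j$ as $\varepsilon\to0$.

If $k\le j$, the weight of item $k$ dominates all others in $s$, while $r_\star v_\star$ stays bounded. So $\mathcal V_j(s)\to t_k$.

If $k>j$, all items of $s$ have base weights. Telescoping and summation by parts give
$$
\lim\sum_{i\in s}v_i\le w_*(t_k),\qquad
\lim\sum_{i\in s}(r_i-t_k)v_i\le1-\zeta+\sum_{i=k+1}^K(t_i-t_{i-1})w_*(t_i)\le W_*(t_k).
$$
Since $W_*(t_k)<t_k$, identity (2) yields $\lim\mathcal V_j(s)\le g(t_k)\le b$.

It follows that $V_j^*\to t_j\le u$. Hence every world satisfies Assumption 3.2 for small $\varepsilon$.

**Step 5: averaging.** Draw $j\in[J]$ with $\mathbb P(j\ge k)=\tau(t_k)$ for $k\le J$. By Step 4 and (8), every assortment has limiting average value at most $b$. On the other hand,
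$$
\mathbb E[V_j^*]\to b+\sum_{k=2}^J(t_k-t_{k-1})\tau(t_k).
$$
Let $K\to\infty$ and then $u\to1$. By (9), this quantity tends to $Lb$. Lemma B.2 gives $\rho(\beta)\le1/L$. ∎

### A.3 Proof of Theorem 5.5

The guarantee follows from Theorem 5.3 with $\beta=1/C$.

For the converse, let $C$ be large, $K=\lceil\log^2C\rceil$ and $\kappa=2K/C$. Let $r_1<\dots<r_K$ be a geometric sequence with $r_1=K^2\kappa$ and $r_K=1$. In world $j\in[K]$, item $k$ has weight $\varepsilon^{-(K+1-k)}$ if $k\le j$, and weight $\kappa$ otherwise.

Consider an assortment with cheapest item $k$. If $k\le j$, its value tends to $r_k$ as $\varepsilon\to0$. If $k>j$, its value is at most $K\kappa=r_1/K$. Thus $V_j^*\to r_j$. Also $W(r_j)\le K\kappa<r_j$, so $V_j^*<r_j$. For small $\varepsilon$, the assortment $s_j=\{j,\dots,K\}$ is therefore optimal in world $j$.

Let $\pi_j(a\mid s)$ denote the choice probabilities in world $j$. For small $\varepsilon$ and all $a\in s_l\cup\{0\}$, we claim
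$$
\frac{\pi_l(a\mid s_l)}{\pi_j(a\mid s_l)}\le\frac CK .
$$
If $l\le j$, world $l$ has weights no larger than world $j$, and the ratio of the two normalizing sums tends to 1. So the left side is at most 2. If $l>j$, then $\pi_j(a\mid s_l)\ge\kappa/(1+K\kappa)\ge K/C$. This proves the claim.

In world $j$, the seller draws $l$ uniformly from $[K]$ and computes $a=A(s_l)$. She shows $s_l$ with probability
$$
\frac KC\cdot\frac{\pi_l(a\mid s_l)}{\pi_j(a\mid s_l)},
$$
and otherwise shows the empty set. Then $\mathbb P(S=s_l,A=a)=\pi_l(a\mid s_l)/C$ in every world. In world $j$, the event $\{S=s_j\}$ has probability $1/C$ and is independent of $U$.

Draw $j$ with $\mathbb P(j\ge k)=r_1/r_k$. Every assortment has limiting average value at most $r_1(1+1/K)$. With $\Delta=\log(1/r_1)/(K-1)$,
$$
\mathbb E[r_j]=r_1\big(1+(K-1)(1-e^{-\Delta})\big). \tag{10}
$$
As $C\to\infty$, we have $\Delta\to0$, and (10) equals $(1+o(1))\,r_1\log C$. Apply Lemma B.2. ∎

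### A.4 Proof of Proposition 5.6

Take $F(t)=\mathbb P(R>t)$.

**Part 1.** Let $a\in(0,1)$ solve $a(1+a)=\beta$, and set $t=M/(1+a)$. If $t\le V^*$, Lemma 5.1 gives $\mathcal V(s(t))\ge t\ge aV^*$. Otherwise it gives
$$
\mathcal V(s(t))\ge t-Z(t)\ge\int_t^\infty F\ge M-t=at>aV^* .
$$

For the converse, fix $u\in(a,1)$. Take an item with revenue 1 and weight $1/\varepsilon$, and an item with revenue $1/\varepsilon$ and weight $\mu\varepsilon$. The two worlds have $\mu=a$ and $\mu=u/a$. Lemma B.3, with the first world as base, gives a common log with $M\to1+a$. The optimal values tend to $1$ and $u/a$, so Assumption 3.2 holds in both worlds for small $\varepsilon$. Omitting the first item gives limiting ratio at most $a$ in the first world. Including it gives $a/u$ in the second. Let $u\to1$.

**Part 2.** Independence gives $M\le V^*\le M/\beta$. Let $a=1/(1+\log(1/\beta))$. Draw a threshold with mass $a$ at $M$ and density $a/t$ on $(M,M/\beta]$. By Lemma 5.1, thresholds up to $V^*$ contribute at least $aM+a(V^*-M)=aV^*$.

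For the converse when $\beta<1$, use the worlds and prior of Appendix A.3, now with $r_1\in(\beta,1)$ and $\kappa=\varepsilon$. Let the seller always show $\{1\}$. The log is common to all worlds, and $M\to r_1>\beta$. Every assortment has limiting average value at most $r_1$. Apply (10) and Lemma B.2, then let $K\to\infty$ and $r_1\to\beta$.

**Part 3.** Give all items revenue 1 and base weight $1/N$. In world $j$, raise $v_j$ to 1. The singleton log of Lemma B.3 has $M=1/2=V^*$. Under the uniform prior, each singleton has average value at most $1/(2N)+1/N$. Apply Lemma B.2. ∎

### A.5 Proof of Theorem 6.1

**Sufficiency.** Let $t=M/2$, $s=s(t)$ and $\omega_i=\mathbb P(U_i>U_0)$. A purchased item is acceptable, so
$$
\sum_{i\in s}(r_i-t)\omega_i\ge\mathbb E(R-t)_+\ge M-t=t. \tag{11}
$$
Let $x=\mathbb P(U_i\le c\text{ for all }i\in s)$. Independence gives $\mathbb P(A(s)\ne0)\ge\gamma(1-x)$ and $\mathbb P(A(s)=i)\ge\gamma x\omega_i$. The usual prophet-inequality decomposition yields
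$$
\mathcal V(s)=t\,\mathbb P(A(s)\ne0)+\sum_{i\in s}(r_i-t)\mathbb P(A(s)=i)\ge\gamma(1-x)t+\gamma xt=\gamma t. \tag{12}
$$

**Necessity.** Fix a large integer $K$. Apply Lemma B.4 repeatedly, each time taking its input level $c$ to be the previous output level $c'$. Label the resulting layers $1,1',2,2',\dots,2K,(2K)'$. Write $G_\ell,\omega_\ell,m_\ell,q_\ell$ for the quantities of layer $\ell$, and $c_\ell$ for its input level. Choose each $\delta\le K^{-2}$ small enough that
$$
q_{\ell+1}\le q_\ell/9,\qquad m_\ell\,q_{\ell'}\le q_\ell/K^2 .
$$

*The worlds.* There are $2K$ groups of items.

- A *visible* group $\ell\le K$ has $m_\ell$ items, each with law $G_\ell$ and revenue $1/q_\ell$.
- A *hidden* group $\ell>K$ has $m_\ell m_{\ell'}$ items, each with revenue $\sqrt K/q_\ell$. By default they are *decoys*, with law $G_{\ell'}$.

To draw a world, choose a hidden group $j$ uniformly and then choose $m_j$ of its items uniformly. These *planted* items receive the law $G_j$.

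*The log.* The seller finds the last visible group with an acceptable item and shows its first acceptable item. If there is none, she shows the empty set. This log is the same in all worlds. By Lemma B.4(d), group $\ell\le K$ makes the sale with probability at least
$$
q_\ell/4-\sum_{\ell<f\le K}q_f\ge q_\ell/8 .
$$
Hence $M\ge K/8$.

*Values of assortments.* Fix an assortment. Let $x_\ell$ be the fraction of group $\ell$ that it contains, and put $y_\ell=\sum_{f<\ell}x_f$. The decoys earn in total at most
$$
\sum_{\ell>K}\sqrt K\,m_\ell q_{\ell'}/q_\ell\le1 .
$$

Suppose a visible or planted item $i$ in group $\ell$ is chosen. Then either $U_i>\max\{c_\ell,U_0\}$, or $U_i>U_0$ and all offered items of earlier groups have utility at most $c_\ell$. Earlier groups contain no planted items. By Lemma B.4(b), each of their items exceeds $c_\ell$ with probability at least the reciprocal of its group's size. Together with Lemma B.4(a), this bounds the choice probability of $i$ by $\omega_\ell(K^{-2}+e^{-y_\ell})$.

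Put $a_\ell=x_\ell(K^{-2}+e^{-y_\ell})$. Since $x\le2(1-e^{-x})$ on $[0,1]$, telescoping gives $\sum_\ell a_\ell\le2/K+2\le3$. Visible items earn at most $\sum_{\ell\le K}a_\ell$ in every world. Given $j$, the expected number of offered planted items is $x_jm_j$. So planted items earn on average at most $K^{-1/2}\sum_{\ell>K}a_\ell$. Every assortment therefore has average value at most 4.

*Conclusion.* Offering exactly the planted items earns at least $\sqrt K/4$, and they never contribute more than $\sqrt K$. Thus $\sqrt K/4\le V^*\le\sqrt K+4$ in every world. As $K\to\infty$, we get $M/V^*\to\infty$, while Lemma B.2 bounds the ratio by $16/\sqrt K$. ∎

### A.6 Proof of Corollary 6.2

Let $H(x)=\mathbb P(\xi_1>x)$ and $\omega(x)=\mathbb P(\xi_1-\xi_0>x)$. If $\omega\le\Gamma H$, then
$$
\mathbb P(\xi_1-x>\max\{0,\xi_0\})\ge H(x)/2\ge\omega(x)/(2\Gamma).
$$
So Assumption 6.1 holds with $c=0$.

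Conversely, suppose it holds with constants $c$ and $\gamma$. Choose $c'<c$ with $a=\mathbb P(\xi_0\le c')>0$. For every $x$,
$$
H(x+c)\ge\gamma\,\omega(x)\ge\gamma a\,H(x+c').
$$
Thus shifting the argument of $H$ to the right by $c-c'$ loses at most a constant factor. Finitely many such shifts give $H(x)\ge a'H(x+c)\ge a'\gamma\,\omega(x)$ for a constant $a'>0$. Apply Theorem 6.1. ∎

### A.7 Proof of Theorem 6.3

Given $v_i$, the variable $e^{-U_i}$ is exponential with rate $v_i$. Its unconditional survival function $\psi_i(y)=\mathbb E[e^{-v_iy}]$ and its density $-\psi_i'$ are both nonincreasing. Chebyshev's association inequality for the measure $e^{-y}dy$ gives
$$
\mathbb P(A(s)=i)=\int_0^\infty(-\psi_i'(y))\prod_{k\in s\setminus\{i\}}\psi_k(y)\,e^{-y}dy\ge\omega_i\,\mathbb P(A(s)=0).
$$
Combining this with (11) and the decomposition in (12) gives $\mathcal V(s(M/2))\ge M/2$.

For the converse, fix $K\ge2$. Item $\star$ has revenue $K$. Its weight is $\varepsilon^{-2}$ with probability $1/K$, and $\varepsilon$ otherwise. Items $1,\dots,K+1$ have revenue 1 and weight $\varepsilon^{-3}$, except that item $j$ has weight $\varepsilon^{-1}$ in world $j\in[K]$.

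As $\varepsilon\to0$, the value of $\{\star,j\}$ in world $j$ tends to $2-1/K$. Every other assortment has limiting value at most 1. The seller shows $\{\star\}$ if that item is acceptable, and $\{K+1\}$ otherwise. This log is common to all worlds. For small $\varepsilon$,
$$
V_j^*=\mathcal V_j(\{\star,j\})\le K\omega_\star+\mathbb P(U_\star<U_0<U_j)\le K\omega_\star+\mathbb P(U_\star<U_0<U_{K+1})=M .
$$
The uniform prior and Lemma B.2 bound the ratio by $(1+1/K)/(2-1/K)$. Let $K\to\infty$. ∎

## B Technical Lemmas

**Lemma B.1.** *We have $L\ge2\lambda$, $D\ge0$ and $\zeta\le1$. Moreover,*
$$
\int_0^1(p_*h-\lambda p_*^2)=\lambda+D,\qquad \zeta\int_0^1p_*h=L-1 .
$$

*Proof.* Call the two terms in (1) $f_1$ and $f_2$. The first is increasing. The function
$$
xf_2'(x)=\frac{2x}{1-e^{-2x}}-2
$$
is increasing and has a unique zero $\lambda_0\in(0,1)$. Also $f_2(0+)=\infty$. So the minimizer is $\lambda_0$ if $f_2(\lambda_0)\ge f_1(\lambda_0)$, and otherwise it is the crossing point of $f_1$ and $f_2$ in $(0,\lambda_0)$. In both cases,
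$$
L=f_2(\lambda)\ge f_1(\lambda)\ge2\lambda,\qquad f_2'(\lambda)\le0,\qquad Df_2'(\lambda)=0 .
$$
In particular, $D\ge0$ and $e^{-L}(e^{2\lambda}-1)=2\beta\lambda^2$.

Substitute $z=e^{y-L}$. The function $p_*h-\lambda p_*^2$ equals $y^2/(4\lambda)$ on $[0,2\lambda]$ and $y-\lambda$ on $[2\lambda,L]$. Integrating by parts twice,
$$
\int_0^1(p_*h-\lambda p_*^2)=L-\lambda-1+e^{-L}\,\frac{e^{2\lambda}-1}{2\lambda}=\lambda+D .
$$
Integrating by parts once,
$$
Q=1-\int_0^{2\lambda}\frac{y}{2\lambda^2}e^{y-L}dy=1-\beta-\beta\lambda f_2'(\lambda).
$$
Thus $\zeta\le1$, with equality whenever $D>0$. Finally,
$$
\zeta\int_0^1 p_*h=\zeta D+\lambda\zeta(1+Q)=D+\lambda(2-\beta)=L-1.\qquad∎
$$

**Lemma B.2.** *Suppose finitely many worlds have the same item revenues and the same law of $(S,A)$. If a learner has ratio at least $\rho$ in each, then for every prior on the world $j$,*
$$
\rho\,\mathbb E[V_j^*]\le\max_s\mathbb E[\mathcal V_j(s)].
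$$

*Proof.* The learner's output has the same law in all worlds. Average its guarantee over $j$. ∎

**Lemma B.3.** *Suppose finitely many MNL worlds have the same item revenues and weights $v\ge\underline v$ coordinatewise. Put $\underline w(t)=\sum_{i:r_i>t}\underline v_i$. Then the worlds admit a common log with*
$$
\mathbb P(R>t)=\frac{\underline w(t)}{1+\underline w(t)} .
$$
*This log can be chosen either to satisfy $|S|\le1$ or to give every assortment positive probability.*

*Proof.* Use the same Gumbel variables in all worlds. Show only the most expensive item with $\log\underline v_i+\xi_i>\xi_0$, breaking ties by index. Show the empty set if there is no such item. The shown item is acceptable in every world, so it is bought. This gives a common log with the stated revenue distribution.

With positive probability, no item is acceptable in any world. On that event, the seller may instead show a uniformly random assortment. This gives full support and changes no sale. ∎

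**Lemma B.4.** *Suppose Assumption 6.1 fails. Let $\mathbb P(U_0\le c)>0$ and $\delta\in(0,1/4]$. Then there are $G\in\mathcal G$, a level $c'<c$ with $\mathbb P(U_0\le c')>0$, and an integer $m\ge1$ with the following properties. Here $X,X_1,\dots,X_m\sim G$ and $U_0$ are independent, and $q=m\omega_G$.*

- *(a) $\mathbb P(X>\max\{c,U_0\})\le\delta\,\omega_G$.*
- *(b) $m\,\mathbb P(X>c')\ge1$.*
- *(c) $0<q\le4\delta$.*
- *(d) $\mathbb P(\max_{i\le m}X_i>U_0)\ge q/4$.*

*Proof.* Since $U_0$ is atomless, we can choose $\tilde c\le c$ with $0<\mathbb P(U_0\le\tilde c)\le\delta$. Because Assumption 6.1 fails, some $G$ has
$$
\mathbb P(X>\max\{\tilde c,U_0\})<\delta\,\omega_G .
$$
This proves (a) and shows that $\omega_G>0$.

Choose $c'<\tilde c$ with $0<\mathbb P(U_0\le c')\le\omega_G/4$, and put $\sigma=\mathbb P(X>c')$. Removing the cases $X>\tilde c$ and $U_0\le c'$ from the event $\{X>U_0\}$ leaves
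$$
\omega_G/2\le\mathbb P(c'<U_0<X\le\tilde c)\le\delta\sigma .
$$
Take $m=\lceil1/\sigma\rceil\le2/\sigma$. This gives (b) and (c).

Given $U_0=u>c'$, let $a=\mathbb P(X>u)\le\sigma$. Then
$$
1-(1-a)^m\ge\frac{ma}{1+ma}\ge\frac{ma}3 .
$$
Averaging over $u$ shows that the probability in (d) is at least $\frac m3\,\mathbb P(X>U_0>c')\ge\frac m3\cdot\frac34\omega_G=q/4$. ∎
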